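# Implementability in Modal Input/Output Conformance Testing Is TOWER-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luthmann, Mennicke and Lochau introduced Modal Interface Automata with Input Refusals (IR-MIA) together with the conformance relation modal-irioco. We ask whether a given IR-MIA specification has any conforming implementation, where implementations are finite, input-enabled, and may take internal steps. The answer can be negative. We show that the question is decidable and TOWER-complete. First, every implementable specification has an implementation whose size is bounded by a tower of exponentials of linear height. The bound drops to doubly exponential for specifications without optional transitions, and for plain ioco. Second, the problem is TOWER-hard already for specifications with one input, two outputs, no internal steps and no refusals. Finally, no elementary function bounds the size of a smallest conforming implementation, or of a smallest input completion that admits no additional implementations.

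## 1 Introduction

Model-based testing judges an implementation by comparing its observable behavior with a specification. In Tretmans' **ioco** theory [17], a tester supplies inputs and observes outputs or their absence, called *quiescence*. Luthmann, Mennicke and Lochau [11] extend this theory to *Modal Interface Automata with Input Refusals* (IR-MIA). Their relation **modal-irioco** lets a specification demand an observation as well as permit it. They study the relation under refinement, completion, composition and quotienting.

A failed test is evidence against an implementation only if some implementation could have passed all tests. For modal-irioco this cannot be taken for granted, for three reasons.

- Implementations must be input-enabled, while specifications need not be. Hence a specification is not in general an implementation of itself.
- Modal refinement does not imply modal-irioco [11]. Hence filling in the missing inputs by refinement need not yield a conforming implementation.
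- Mandatory observations are demanded after *may*-traces. Hence an implementation incurs new obligations whenever it uses optional behavior.

We therefore ask: *which IR-MIA are implementable with respect to modal-irioco, and how hard is this to recognize?* To our knowledge, the question has not been studied. Related problems suggest a moderate complexity. Checking ioco for a given implementation is PSPACE-complete [13], and the existence of a common implementation of modal specifications is EXPTIME-complete [1]. We prove the following.

- Implementability is decidable for all IR-MIA, including those with internal steps, optional inputs and refusals. An implementable specification of size $n$ has an implementation with at most $\mathrm{tower}(O(n))$ states.
- Implementability is TOWER-complete. Hardness holds for specifications with one input and two outputs, without internal steps or refusals.
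- The non-elementary growth depends on the modalities. Doubly exponentially many states suffice if the specification has no optional transitions, or if mandatory observations are not checked.
- Every input completion that admits no additional implementations has non-elementary size in the worst case, even on implementable specifications.

The source of the complexity is that an observation of quiescence can be disregarded afterwards. An implementation with trace $\sigma\delta\rho$ also has trace $\sigma\rho$, and so inherits the obligations attached to $\sigma\rho$. Meeting them creates longer traces, from which further occurrences of $\delta$ can be erased. In effect, a tester can mark a position in the past after seeing how the implementation has continued.

Sect. 2 recalls IR-MIA and modal-irioco. Sect. 3 describes implementations by sets of words. Sects. 4 and 5 contain the upper and lower bounds. Sect. 6 works through a small example, Sect. 7 discusses related work, and Sect. 8 concludes. The proofs are collected in Appendix B.

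## 2 Preliminaries

We use the definitions of [11], but none of its theorems.

**Definition 1 (IR-MIA [11]).** An IR-MIA consists of a finite set $Q$ of states with an initial state and a *failure state* $\Phi$, disjoint finite sets $I$ of inputs and $O$ of outputs, and must- and may-transition relations
$$\to_\Box\ \subseteq\ \to_\Diamond\ \subseteq\ (Q\setminus\{\Phi\})\times(I\cup O\cup\{\tau\})\times Q .$$
Every transition into $\Phi$ is a must-transition labeled by an input, and it is the only transition with this source and label.

Must-transitions are *mandatory*, and the other may-transitions are *optional*. A transition into $\Phi$ is a *refusal*. Inputs and outputs are *actions*. As in [11], there are no infinite $\tau$-paths, and an automaton is identified with its initial state. We exclude the degenerate automaton whose initial state is $\Phi$. The *size* of an IR-MIA is $|Q|+|I|+|O|$.

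A state $q\ne\Phi$ is *may-quiescent* if it has no mandatory output or $\tau$-transition. It is *must-quiescent* if it has no output or $\tau$-transition at all. The only *must-failure* state is $\Phi$. The *may-failure* states are $\Phi$ and the targets of optional input transitions.

For $\gamma\in\{\Diamond,\Box\}$, the set $\mathit{Out}_\gamma(q)$ contains the outputs on $\gamma$-transitions of $q$. It also contains $\delta$ if $q$ is $\gamma$-quiescent, and $\varphi$ if $q$ is a $\gamma$-failure state. For sets of states we take unions.

Add a $\delta$-loop to each may-quiescent state and a $\varphi$-loop to each may-failure state. A *run* on a word $\sigma\in(I\cup O\cup\{\delta,\varphi\})^*$ is a path of may-transitions and such loops that starts in the initial state and spells $\sigma$ when $\tau$ is ignored. The set of end states of these runs in an automaton $q$ is $q\ \mathbf{after}\ \sigma$. If this set is nonempty, $\sigma$ is a *trace* of $q$.

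An *implementation* is an IR-MIA that is weak may-input-enabled. This means that every state other than $\Phi$ can take every input by may-transitions, possibly after $\tau$-steps.

Throughout, $s$ denotes the specification, and
$$X(\sigma):=s\ \mathbf{after}\ \sigma .$$
An observation $x\in O\cup\{\delta,\varphi\}$ is *allowed after* $\sigma$ if $X(\sigma)=\emptyset$ or $x\in\mathit{Out}_\Diamond(X(\sigma))$. It is *required after* $\sigma$ if $x\in\mathit{Out}_\Box(X(\sigma))$.

**Definition 2 (modal-irioco [11]).** An implementation $i$ over the alphabets of $s$ *conforms* to $s$ if, for every trace $\sigma$ of $i$:

- **(C1)** every $x\in\mathit{Out}_\Diamond(i\ \mathbf{after}\ \sigma)$ is allowed after $\sigma$, and
- **(C2)** every $x$ required after $\sigma$ belongs to $\mathit{Out}_\Box(i\ \mathbf{after}\ \sigma)$.

Condition (C1) alone defines **ioco** on IR-MIA.

We call $\sigma'$ an *erasure* of $\sigma$, written $\sigma'\le\sigma$, if it arises by deleting zero or more occurrences of $\delta$ and $\varphi$. These letters label only loops, so every IR-MIA $q$ has two properties.

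- **(E1)** If $\sigma'\le\sigma$, then $q\ \mathbf{after}\ \sigma\subseteq q\ \mathbf{after}\ \sigma'$.
- **(E2)** Replacing $\delta\delta$ by $\delta$, or $\varphi\varphi$ by $\varphi$, in $\sigma$ does not change $q\ \mathbf{after}\ \sigma$.

Let $\mathrm{tower}(0)=1$ and $\mathrm{tower}(k+1)=2^{\mathrm{tower}(k)}$. The class TOWER consists of the problems decidable in time $\mathrm{tower}(f(n))$ for some elementary $f$. Hardness refers to many-one reductions computable in elementary time. A TOWER-hard problem has no elementary algorithm [14].

## 3 Implementability

**Definition 3 (Implementability).** An IR-MIA is *implementable* if some implementation conforms to it.

Consider the specification $s_\bot$ with $I=\{a\}$, $O=\{0,1\}$, initial state $t$, and the following transitions, all mandatory:
$$t\xrightarrow{?a}q_1,\quad t\xrightarrow{?a}q_2,\quad q_2\xrightarrow{?a}q_1,\quad q_2\xrightarrow{?a}q_4,\quad q_1\xrightarrow{?a}q_3,\quad q_3\xrightarrow{?a}q_1,\quad q_1\xrightarrow{!0}q_4 .$$

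| $\sigma$ | $X(\sigma)$ | allowed, and required |
|---|---|---|
| $a$ | $\{q_1,q_2\}$ | $0,\delta$ |
| $a\delta a$ | $\{q_1,q_4\}$ | $0,\delta$ |
| $a\delta aa$ | $\{q_3\}$ | $\delta$ |
| $aa\delta a$ | $\{q_1\}$ | $0$ |

By the first two rows and input-enabledness, a conforming implementation has the trace $a\delta a\delta a$. Some observation $x$ is possible after this trace. By (E1), $x$ is also possible after $a\delta aa$ and after $aa\delta a$. The last two rows give $x=\delta$ and $x=0$. Hence $s_\bot$ is not implementable.

To treat such arguments systematically, we replace implementations by sets of words. A word is *normal* if every $\varphi$ directly follows an input and there is no factor $\delta\delta$. Prefixes and erasures of normal words are normal. A *refusal word* has the form $\sigma\bar a$, where $\sigma$ is normal and $\bar a$ is a fresh, non-erasable letter standing for the refusal of $a\in I$.

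Let $W$ be a set of normal words and refusal words. The *traces of $W$* are its normal members, together with $\sigma a$ and $\sigma a\varphi$ for each $\sigma\bar a\in W$.

Suppose that $x$ is required after a normal word $\rho$. The word $\rho\star x$ records that this requirement is met:

- If $x=\varphi$, then $\Phi\in X(\rho)$, so $\rho$ has the form $\sigma a$ or $\sigma a\varphi$. We put $\rho\star\varphi=\sigma\bar a$.
- If $x=\delta$ and $\rho$ ends in $\delta$, we put $\rho\star\delta=\rho$.
- Otherwise, $\rho\star x=\rho x$.

**Definition 4 (Witness).** A *witness* for $s$ is a nonempty set $W$ of normal words and refusal words with the following properties.

- **(W1)** $W$ is closed under prefixes and erasures.
- **(W2)** If $\sigma x\in W$ with $x\in O\cup\{\delta,\varphi\}$, then $x$ is allowed after $\sigma$. If $\sigma\bar a\in W$, then $\varphi$ is allowed after $\sigma a$.
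- **(W3)** For every normal $\sigma\in W$ and $a\in I$, we have $\sigma a\in W$ or $\sigma\bar a\in W$.
- **(W4)** Every normal $\sigma\in W$ ends in $\delta$ or has an extension $\sigma x\in W$ with $x\in O\cup\{\delta\}$.
- **(W5)** If $x$ is required after a trace $\rho$ of $W$, then $\rho\star x\in W$.

A *weak witness* need only satisfy (W1)–(W4).

**Lemma 1.** If $s$ is implementable, then it has a witness. If some implementation satisfies (C1), then $s$ has a weak witness.

Implementations are finite, so we first obtain the converse for regular witnesses.

**Lemma 2.** If a witness for $s$ is accepted by a deterministic finite automaton (DFA) with $N$ states, then some implementation with at most $10N+2$ states conforms to $s$. The same holds for weak witnesses and (C1).

## 4 Decidability

Conditions (W2)–(W5) are local, but closure under erasure relates words that differ arbitrarily far in the past. To make a witness regular, we need a finite summary of what repeated erasure can do to a word.

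The *tail* of a normal word is its suffix starting at the last action, or the whole word if it contains no action. Put
$$\lambda(\sigma)=(X(\sigma),\mathrm{tail}(\sigma)),\qquad \Lambda(\sigma)=\{\lambda(\sigma')\mid\sigma'\le\sigma\}.$$
The *label* $\lambda(\sigma)$ and a letter $y$ determine whether $\sigma y$ is normal. If it is, they also determine $\lambda(\sigma y)$.

**Definition 5 (Admissible Preorder).** A preorder $\preceq$ on normal words is *admissible* if $\sigma\preceq\rho$ implies:

- **(A1)** $\mathrm{tail}(\sigma)=\mathrm{tail}(\rho)$ and $\lambda(\sigma)\in\Lambda(\rho)$;
- **(A2)** $\sigma y\preceq\rho y$ for every letter $y$ such that $\sigma y$ is normal;
- **(A3)** for every $\sigma'\le\sigma$ there is $\rho'\le\rho$ with $\sigma'\preceq\rho'$.

It is *exact* if $\sigma\preceq\rho$ also implies $X(\sigma)=X(\rho)$. Its *index* is the number of classes of the induced equivalence.

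**Lemma 3.** Let $\preceq$ be admissible with finite index $N$. Every weak witness $W$ is contained in a weak witness $W^\preceq$ accepted by a DFA with $N+2$ states. If $W$ is a witness, then so is $W^\preceq$, provided that $\preceq$ is exact or $s$ has no optional transitions.

By (E1), erasing can only enlarge $X(\sigma)$. The label therefore changes only linearly often along any sequence of erasures. This bounds the depth of the summary that we need.

**Lemma 4.** Let $s$ have size $n$.

1. There is an exact admissible preorder of index at most $\mathrm{tower}(O(n))$.
2. There is an admissible preorder of index at most $2^{2^{O(n)}}$.

**Theorem 1 (Decidability of Implementability).** For an IR-MIA $s$ of size $n$, the following are equivalent.

1. $s$ is implementable.
2. $s$ has a witness.
3. Some implementation with at most $\mathrm{tower}(O(n))$ states conforms to $s$.

In particular, implementability is in TOWER.

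The second preorder gives a much better bound when either modality is absent.

**Theorem 2 (Elementary Cases).** Let $s$ have size $n$.

1. If $s$ is implementable and has no optional transitions, then some implementation with at most $2^{2^{O(n)}}$ states conforms to $s$.
2. If some implementation is ioco-conforming to $s$, then so is one with at most $2^{2^{O(n)}}$ states.

Definition 3 admits implementations that still contain optional behavior. For a large class of specifications, this makes no difference.

**Corollary 1.** Suppose that all optional transitions of $s$ are labeled by outputs. If $s$ is implementable, then some implementation without optional transitions conforms to $s$.

## 5 Hardness

We isolate the effect of erasure in a game between *Tester* (he) and *Builder* (she).

**Definition 6 (Hindsight Game).** A *hindsight game* $G$ has a finite directed graph with vertex set $V$ and initial vertex $v_0$. There are four kinds of vertices:

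- *Tester vertices* and *Builder vertices* $v$, with successors $v\cdot0$ and $v\cdot1$, possibly equal;
- *pebble vertices* $p$, which have a single successor $p\cdot0$ and lie on no cycle;
- *final vertices*, which have no successor.

The game also has a complete DFA $\mathcal A$ over $V\times2^P$, where $P$ is the set of pebble vertices.

A play builds a path $v_0v_1\cdots$ under perfect information. At a Tester or Builder vertex, its owner chooses the successor. At a pebble vertex $v_r=p$, Tester places *pebble* $p$ on a position $\mu(p)\le r$, and the play moves to $p\cdot0$. Tester wins if the play reaches a final vertex $v_r$ and $\mathcal A$ accepts the *marked play*
$$(v_0,\mu^{-1}(0))\cdots(v_r,\mu^{-1}(r)).$$
Builder wins all other plays, including the infinite ones.

Only Tester can point into the past. Builder can nevertheless select a position by writing down its address, which Tester then has to find. Addresses are binary numerals whose bits carry smaller addresses, as in Stockmeyer's counters [16].

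**Lemma 5.** There is a TOWER-hard problem whose instances can be translated in elementary time into hindsight games such that Tester has a winning strategy for positive instances, and Builder has one for negative instances.

We now turn a game into a specification. Each vertex of a play becomes a *round*, which consists of one *slot* per pebble, one extra slot, and a *decision*. In each slot, a run of the specification is either *quiet* or *loud*. Observing $\delta$ in the slot eliminates the loud runs. Erasing this $\delta$ later revives them, and this places a pebble.

**Definition 7 (Specification of a Game).** Let $G$ be a hindsight game, and identify $P$ with $\{1,\dots,m\}$. The IR-MIA $s_G$ has $I=\{a\}$ and $O=\{0,1\}$. It contains a copy of $s_\bot$, three states $\chi,g_1,g_2$, and

- *slot states* $\langle v,d,J,j,M\rangle$ with $0\le j\le m+1$ and $M\subseteq\{1,\dots,j\}$;
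- *decision states* $\langle v,d,J\rangle$ for non-final $v$.

Here $v\in V$, $d$ is a state of $\mathcal A$, and $J\subseteq P$. A slot state is *loud* if $j\in M$, and *quiet* otherwise. The initial state is $\langle v_0,d_0,\emptyset,0,\emptyset\rangle$, where $d_0$ is the initial state of $\mathcal A$. The following transitions are mandatory unless declared optional.

1. State $\chi$ has an $a$-loop, and optional loops for $0$ and $1$.
2. Every loud state has a $0$-transition to $\chi$.
3. For $j\le m$, state $\langle v,d,J,j,M\rangle$ has $a$-transitions to $\langle v,d,J,j+1,M\rangle$ and $\langle v,d,J,j+1,M\cup\{j+1\}\rangle$.
4. Let $d'$ be the successor of $d$ on $(v,M\cap P)$, and let $J'=J\cup(M\cap P)$. From $\langle v,d,J,m+1,M\rangle$, input $a$ leads
   - to $t$, if $v$ is final and $d'$ is accepting;
   - to $\chi$, if $v$ is final and $d'$ is rejecting;
   - to both $g_1$ and $g_2$, if $v$ is a Builder vertex and $m+1\in M$;
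   - to $\langle v,d',J'\rangle$ in all other cases.
5. State $\langle v,d,J\rangle$ has $b$-transitions to $\langle v\cdot b,d,J,0,\emptyset\rangle$ as follows. At a Tester vertex, both $b=0$ and $b=1$ are mandatory. At a Builder vertex, both are optional. At a pebble vertex, there is a mandatory transition for $b=0$ if $v\in J$, and no transition otherwise.
6. State $g_1$ has transitions to $\chi$ on $a$ and on $0$. State $g_2$ has an $a$-transition to $t$ and an optional $0$-transition to $\chi$.

A win for Tester leads into the unimplementable $s_\bot$, whereas $\chi$ allows both outputs and quiescence forever. The extra slot and the states $g_1,g_2$ prevent Builder from staying silent when it is her turn.

**Lemma 6.** If Tester has a winning strategy in $G$, then $s_G$ has no witness. If Builder has one, then $s_G$ has a witness.

**Theorem 3 (Complexity of Implementability).** Implementability of IR-MIA is TOWER-complete. It is TOWER-hard already for specifications with one input and two outputs that have no $\tau$-transitions, no refusals and no optional inputs. Hardness persists if implementations may not contain optional transitions.

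Luthmann et al. make specifications input-enabled by *demonic completion*, which adds two states. Call an input-enabled $s'$ a *sound completion* of $s$ if every implementation conforming to $s'$ also conforms to $s$. Here input-enabledness is again meant in the weak may sense. In particular, any completion that preserves the set of conforming implementations is sound.

**Corollary 2.** The following hold already for the restricted specifications of Theorem 3.

1. No elementary function of the size of an implementable $s$ bounds the size of its smallest conforming implementation.
2. A specification has a sound completion iff it is implementable. No elementary function bounds the size of the smallest one.
3. It is TOWER-hard to decide whether every implementation conforming to $s$ conforms to $s'$, even for the fixed specification $s'=s_\bot$.

## 6 Case Study

Read $s_\bot$ as a vending machine, with $a$ as *coin* and $0$ as *tea*. After one coin, the machine either offers tea or waits for another coin. Its only unspecified input is a coin in $q_4$. Adding a coin loop there gives an input-enabled refinement in the sense of [11], so refinement reveals no defect.

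Plain ioco reveals none either. Consider the machine
$$u_0\xrightarrow{?a}u_1,\quad u_1\xrightarrow{?a}u_1,\quad u_1\xrightarrow{!0}u_2,\quad u_2\xrightarrow{?a}u_2 .$$
It satisfies (C1), because $q_1\in X(a^k)$ for all $k\ge1$ and a coin after tea is unspecified. It avoids the conflict of Sect. 3 by never being quiescent after the first coin. Condition (C2) rules this out, since $q_2$ is must-quiescent.

Now add an *optional* tea transition from $q_2$ to $q_4$. Quiescence after the first coin is then allowed but no longer required, and the specification becomes implementable. To obtain an implementation, replace the loop at $u_1$ by
$$u_1\xrightarrow{?a}u_3,\quad u_1\xrightarrow{?a}u_4,\quad u_3\xrightarrow{?a}u_4,\quad u_4\xrightarrow{?a}u_3,\quad u_3\xrightarrow{!0}u_2 .$$
From the second coin on, $u_3$ and $u_4$ follow $q_1$ and $q_3$ and provide exactly the required observations. This implementation must not use the permitted quiescence after the first coin, as doing so would restore the conflict. Theorem 3 shows how hard such choices are in general.

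## 7 Related Work

We discuss modal conformance, corner cases of ioco, complexity results, and the techniques behind the lower bound.

Concerning *modal conformance*, the model and the relation are due to Luthmann et al. [11]. They point out that their second clause ranges over may-traces, unlike an earlier modal ioco relation. Our lower bound relies on this choice. They do not consider implementability.

Concerning *corner cases of ioco*, the closest works are by Bourdonov and Kossatchev [5] and by Janssen and Tretmans [9]. The former observe that a specification can contain traces that no conforming implementation has, and they give a completion that preserves the ioco-conforming implementations. The latter study canonical implementations, unimplementable corner cases, and a refinement preorder on specifications, including decidability questions. Our example $s_\bot$ uses this known phenomenon, with (C2) making the offending trace compulsory. Part 2 of Theorem 2 is close to these works and is included for comparison. Neither work treats modalities.

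Our witnesses adapt Willemse's characterization of suspension languages [19], and Lemma 2 adapts his construction of a transition system from such a language. Beneš et al. [2] use this characterization for merge and quotient. The weaker relation uioco [4, 10] ignores traces through partly unspecified inputs. Such traces are essential to our reduction, and we make no claim about modal versions of uioco.

Concerning *complexity*, Noroozi et al. [13] prove that checking ioco is PSPACE-complete. With modal refinement as the implementation relation, common implementation [1] and thorough refinement [3] are EXPTIME-complete. We know of no earlier non-elementary lower bound for the implementability of a finite specification under an ioco relation.

Concerning *techniques*, nested counters go back to Stockmeyer [16]. Enforcing their correctness by challenges in a game appears, for example, in the work of Cachat and Walukiewicz [6]. Globerman and Harel [8] show that pebbles cause non-elementary succinctness in automata. The points specific to our proof are that one player's irrevocable pebbles suffice, and that erasing quiescence provides them.

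## 8 Conclusion

We showed that implementability of IR-MIA with respect to modal-irioco is decidable and TOWER-complete. Smallest implementations and smallest sound completions have non-elementary size in the worst case. This growth needs both optional transitions and the checking of mandatory observations. We leave open the exact complexity of the two elementary cases, an upper bound for the comparison problem of Corollary 2, and implementability by $\tau$-free implementations.

## Appendix A: Overview of the Bounds

| Relation | Specifications | States that suffice | Existence of an implementation |
|---|---|---|---|
| modal-irioco | input-enabled | $n$ | always |
| modal-irioco | no optional transitions | $2^{2^{O(n)}}$ | elementary |
| ioco | all IR-MIA | $2^{2^{O(n)}}$ | elementary |
| modal-irioco | all IR-MIA, or those of Theorem 3 | $\mathrm{tower}(O(n))$, with no elementary bound | TOWER-complete |

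## Appendix B: Proofs

### B.1 Proof of Lemma 1

Let $i$ satisfy (C1). Let $W$ consist of the normal words $\sigma$ for which $i\ \mathbf{after}\ \sigma$ contains a state other than $\Phi$, and of the refusal words $\sigma\bar a$ with $\Phi\in i\ \mathbf{after}\ \sigma a$. Then $\varepsilon\in W$.

Property (W1) follows from (E1) and the fact that no run leaves $\Phi$. Property (W2) follows from (C1), and (W3) from input-enabledness. For (W4), start in a state other than $\Phi$ and follow mandatory $\tau$-transitions as long as possible. The state reached has a mandatory output or is may-quiescent.

Now assume (C2). Let $x$ be required after a trace $\rho$ of $W$. Then $\rho$ is a trace of $i$, so $x\in\mathit{Out}_\Box(q)$ for some $q\in i\ \mathbf{after}\ \rho$.

- If $x\in O$, then $q$ has an $x$-transition, and its target is not $\Phi$.
- If $x=\delta$, then $q\ne\Phi$ and $q$ has a $\delta$-loop.
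- If $x=\varphi$, then $q=\Phi$.

In each case $\rho\star x\in W$, which proves (W5). ∎

### B.2 Proof of Lemma 2

**Construction.** Let $W$ be a weak witness accepted by the given DFA. The *index* of a normal word $\sigma\in W$ consists of the DFA state it reaches and the information whether $\sigma$ ends in $\delta$, in $\varphi$, or in neither. We name states by words, identifying words with the same index.

For each normal $\sigma\in W$ and $c\in\{0,1\}$, the implementation $i$ has a state $\mathrm{busy}(\sigma,c)$. If $\sigma$ ends in $\delta$, it also has states $\mathrm{idle}(\sigma,c)$ and $\mathrm{still}(\sigma,c)$. We add $\Phi$ and an initial state with mandatory $\tau$-transitions to both states $\mathrm{busy}(\varepsilon,c)$. This gives at most $10N+2$ states. The other transitions are as follows.

1. If $o\in O$ and $\sigma o\in W$, then $\mathrm{busy}(\sigma,c)\xrightarrow{o}_\Box\mathrm{busy}(\sigma o,c)$.
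2. If $\sigma\delta\in W$, then $\mathrm{busy}(\sigma,c)\xrightarrow{\tau}_\Box\mathrm{idle}(\sigma\delta,c)$.
3. If $\sigma$ ends in $\delta$, there is an optional $\tau$-transition from $\mathrm{idle}(\sigma,c)$ to $\mathrm{busy}(\sigma,c)$, and a mandatory one from $\mathrm{busy}(\sigma,c)$ to $\mathrm{still}(\sigma,c)$.
4. Let $q$ be any state named by $(\sigma,c)$, and let $a\in I$. If $\sigma\bar a\in W$ and, in addition, $c=1$ or $\sigma a\notin W$, then $q$ refuses $a$. Otherwise $\sigma a\in W$ by (W3). In that case $q$ has mandatory $a$-transitions to both states $\mathrm{busy}(\sigma a,c')$. If moreover $\sigma a\varphi\in W$, it has optional $a$-transitions to both states $\mathrm{busy}(\sigma a\varphi,c')$.

These rules depend only on indices. They define an input-enabled IR-MIA whose $\tau$-paths have length at most four.

By (W4), the may-quiescent states are exactly the idle and still states. The still states are must-quiescent. The may-failure states are $\Phi$ and the states $\mathrm{busy}(\sigma,c)$ with $\sigma$ ending in $\varphi$.

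**Runs.** We use two facts.

(a) Every state named by $\sigma$ lies in $i\ \mathbf{after}\ \sigma$. If $\sigma\bar a\in W$, then $\Phi\in i\ \mathbf{after}\ \sigma a$.

This follows by induction on $\sigma$, using the copy $c=0$ to accept an input and the copy $c=1$ to refuse it.

(b) Let $\rho$ have no factor $\delta\delta$ or $\varphi\varphi$, and let $q\in i\ \mathbf{after}\ \rho$ be non-initial. If $q\ne\Phi$, then $q$ is named by some $\sigma\in W$ with $\rho\le\sigma$. If $q=\Phi$, then $\rho\le\sigma a\varphi$ for some $\sigma\bar a\in W$.

To see this, follow the run and extend $\sigma$ as in rules 1, 2 and 4. The run reads the same actions as $\sigma$. Outside $\Phi$, it can read $\delta$ or $\varphi$ only while the current $\sigma$ ends in that letter.

By (E2), it suffices to check conformance for traces $\rho$ as in (b). By (W1), each of them is a trace of $W$.

**Condition (C1).** The initial state contributes no observation. Let $x\in\mathit{Out}_\Diamond(q)$, with $q$ and $\sigma$ as in (b).

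- If $x\in O$, then $\sigma x\in W$. So $\rho x\in W$, and (W2) applies.
- If $x\in\{\delta,\varphi\}$ and $\rho$ ends in $x$, then $X(\rho x)=X(\rho)$ by (E2). So $x$ is allowed.
- If $x\in\{\delta,\varphi\}$, $\rho$ does not end in $x$, and $q\ne\Phi$, then $\sigma$ ends in $x$. So $\rho x\le\sigma$, and (W2) applies.
- In the remaining case, $q=\Phi$, $x=\varphi$, and $\rho=\sigma'a$ with $\sigma'\bar a\in W$. Again (W2) applies.

**Condition (C2).** Assume (W5), and let $x$ be required after $\rho$. Then $\rho\star x\in W$. By (a) and (E1), the set $i\ \mathbf{after}\ \rho$ contains

- $\mathrm{busy}(\rho,0)$ if $x\in O$,
- $\mathrm{still}(\rho\star\delta,0)$ if $x=\delta$, and
- $\Phi$ if $x=\varphi$.

In each case $x$ belongs to $\mathit{Out}_\Box$ of that state. ∎

### B.3 Proof of Lemma 3

A *step* of a word is a pair $(\sigma,y)$ such that $y$ is a letter and $\sigma y$ is a prefix of the word. A word $\rho$ *licenses* the step $(\sigma,y)$ if $\sigma\preceq\rho$ and $\rho y\in W$. Let $W^\preceq$ consist of the normal words and refusal words all of whose steps are licensed. By reflexivity and (W1), $W\subseteq W^\preceq$.

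Whether $(\sigma,y)$ is licensed depends only on $y$ and the class of $\sigma$. By (A2), so does the class of a normal word $\sigma y$. The classes, one state for refusal words, and a rejecting sink therefore form a DFA for $W^\preceq$.

From (A2) and prefix closure of $W$ we obtain, for every normal $\sigma\in W^\preceq$:

- (i) There is $\rho\in W$ with $\sigma\preceq\rho$.
- (ii) If $\sigma\preceq\rho$ and $\rho z\in W$ for a word $z$, then $\sigma z\in W^\preceq$.

These facts and equality of tails give (W3) and (W4).

For (W1), prefix closure is immediate. Every step of an erasure has the form $(\sigma',y)$, where $\sigma'\le\sigma$ and $(\sigma,y)$ is a step of the original word. Let $\rho$ license $(\sigma,y)$, and choose $\rho'$ by (A3). Then $\rho'y\le\rho y$, so $\rho'$ licenses $(\sigma',y)$.

For (W2), let $\rho$ license $(\sigma,y)$. By (A1), some $\rho'\le\rho$ has $X(\rho')=X(\sigma)$. Since $\rho'y\in W$, condition (W2) holds for $\rho'y$, and hence for $\sigma y$.

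Now let $W$ satisfy (W5).

**Case 1: $\preceq$ is exact.** Suppose first that $\varphi$ is required after a trace $\sigma a$ or $\sigma a\varphi$ of $W^\preceq$. Either $\sigma\bar a\in W^\preceq$ already, or $\sigma a\in W^\preceq$. In the latter case, let $\rho$ license $(\sigma,a)$. Then $\Phi\in X(\sigma a)=X(\rho a)$, so $\rho\bar a\in W$. By (ii), $\sigma\bar a\in W^\preceq$.

Next let $x\ne\varphi$ be required after a trace of $W^\preceq$. This trace can be written as $\sigma z$, where $\sigma\in W^\preceq$, $\sigma\preceq\rho$, and $\rho z$ is a trace of $W$. Indeed, either $z=\varepsilon$ and (i) provides $\rho$, or $z\in\{a,a\varphi\}$ and $\rho$ licenses $(\sigma,\bar a)$. By exactness, $x$ is required after $\rho z$, so $(\rho z)\star x\in W$. Equality of tails and (ii) give $(\sigma z)\star x\in W^\preceq$.

**Case 2: $s$ has no optional transitions.** Then $\mathit{Out}_\Diamond=\mathit{Out}_\Box$ in $s$. We show by induction that every normal word $\rho$ with $X(\rho)\ne\emptyset$ is a trace of $W$. This holds for $\varepsilon$. Let $\rho=\sigma y$, where $\sigma$ is a trace of $W$ by induction.

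If $y\notin I$, then $y$ is required after $\sigma$, and (W5) makes $\rho$ a trace of $W$. If $y\in I$, then $X(\sigma)$ contains a state other than $\Phi$. Following its $\tau$-transitions shows that some $x\in O\cup\{\delta\}$ is required after $\sigma$. Hence $\sigma\in W$ by (W5) and (W1), and (W3) makes $\rho$ a trace of $W$.

Requirements arise only where $X(\rho)\ne\emptyset$. All of them are therefore met in $W$, and so in $W^\preceq$. ∎

### B.4 Proof of Lemma 4

There are at most $2^{|Q|}\cdot4(|I|+|O|+1)\le\ell:=2^{n+2}$ labels.

**Part 1.** Call a relation on normal words a *simulation* if related words have equal labels and the relation satisfies (A3). Let $\preceq$ be the largest simulation. It is a preorder, it satisfies (A1) and (A3), and it relates only words with equal sets $X$.

For (A2), add to $\preceq$ all pairs $(\sigma y,\rho y)$ of normal words with $\sigma\preceq\rho$. Their labels agree. An erasure of $\sigma y$ has the form $\sigma'y$ or, if $y\in\{\delta,\varphi\}$, the form $\sigma'$, where $\sigma'\le\sigma$. With $\rho'$ from (A3), it is matched by $\rho'y$ or $\rho'$, respectively. The enlarged relation is thus a simulation, and so equals $\preceq$.

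To bound the index, define *types* by recursion on length:
$$\mathrm{tp}(\sigma)=(\lambda(\sigma),S(\sigma)),\qquad S(\sigma)=\{\mathrm{tp}(\sigma')\mid\sigma'\le\sigma,\ \lambda(\sigma')\ne\lambda(\sigma)\}.$$
The relation given by $\lambda(\sigma)=\lambda(\rho)$ and $S(\sigma)\subseteq S(\rho)$ is a simulation. To check this, let $\sigma'\le\sigma$. If $\lambda(\sigma')=\lambda(\sigma)$, then $S(\sigma')\subseteq S(\sigma)$, and we take $\rho'=\rho$. Otherwise $\mathrm{tp}(\sigma')\in S(\rho)$, and we take an erasure of $\rho$ with this type. Words of equal type are therefore equivalent.

Along a sequence of erasures, $X$ can only grow and the tail can only shrink. The label thus changes at most $|Q|+2\le n+2$ times. Let $T_k$ count the types of those words that admit at most $k$ changes. Then $T_0\le\ell$ and $T_{k+1}\le\ell\cdot2^{T_k}$. The index is at most $T_{n+2}\le\mathrm{tower}(O(n))$.

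**Part 2.** Let $\sigma\preceq\rho$ iff the tails agree and $\Lambda(\sigma)\subseteq\Lambda(\rho)$. The index is at most $\ell\cdot2^\ell$, and (A1) is immediate.

The set $\Lambda(\sigma y)$ arises by updating each label in $\Lambda(\sigma)$ with $y$, and adding $\Lambda(\sigma)$ itself if $y\in\{\delta,\varphi\}$. This operation is monotone, which gives (A2).

For (A3), obtain $\rho'$ by erasing only in the tail of $\rho$, so that $\mathrm{tail}(\rho')=\mathrm{tail}(\sigma')$. Then $\Lambda(\rho')$ consists of all labels in $\Lambda(\rho)$ whose tail is an erasure of $\mathrm{tail}(\sigma')$. This set includes $\Lambda(\sigma')$. ∎

### B.5 Proof of Theorems 1 and 2

In Theorem 1, statement 1 implies statement 2 by Lemma 1. Statement 2 implies statement 3 by Lemma 4(1), Lemma 3 and Lemma 2. Statement 3 trivially implies statement 1.

Conformance of a given $i$ can be checked in exponential time by exploring the reachable pairs $(i\ \mathbf{after}\ \sigma,\ X(\sigma))$. Trying all implementations within the bound of statement 3 therefore takes time $\mathrm{tower}(O(n))$.

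Theorem 2 follows in the same way from Lemma 4(2), using witnesses for part 1 and weak witnesses for part 2. ∎

### B.6 Proof of Corollary 1

By Lemmas 1, 3 and 4, $s$ has a regular witness. Remove all words that contain $\varphi$ or a factor $\delta o$ with $o\in O$. This preserves regularity and (W1)–(W4).

It also preserves (W5). Since $s$ has no optional $\tau$-transitions, $X(\sigma\delta)$ contains only may-quiescent states, so no output is required after $\sigma\delta$. Since $s$ has no optional inputs, $X(\sigma a\varphi)\subseteq\{\Phi\}$, so only $\varphi$ can be required after $\sigma a\varphi$. Thus no requirement after a remaining trace refers to a removed word.

Apply the construction of B.2 to the new witness. For $\sigma$ ending in $\delta$, omit $\mathrm{idle}(\sigma,c)$ and $\mathrm{busy}(\sigma,c)$, and let rule 2 lead directly to the still state. The omitted states have no outputs and are not used in the verification of (C2). Facts (a) and (b) hold for the remaining states, so the proof is unchanged. No optional transition remains. ∎

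### B.7 Proof of Lemma 5

**The source problem.** A variable of *level* $k$ ranges over $\{0,\dots,\mathrm{tower}(k)-1\}$. For $e$ of level $k$ and $x$ of level $k+1$, the atom $e\in x$ says that bit $e$ of $x$ is 1. Formulas are built from atoms, true and false by Boolean connectives and quantifiers.

Level 1 has two elements, both definable, and each further level is the power set of the previous one. Up to a shift of levels, this is the theory $\Omega$ of finite typed sets [15]. We use the known result that *truth of its sentences is TOWER-hard*. It follows from the generic reductions in [12, 18]; see [14, Sect. 3.1] and [7] for the formulation in terms of TOWER.

We keep formulas in negation normal form. A formula has level at most $k$ if all its variables do. Put $\mathit{Lt}_0=\text{false}$ and
$$\mathit{Lt}_{k+1}(x,y)=\exists e\,\big(e\notin x\wedge e\in y\wedge\forall f\,(\mathit{Lt}_k(e,f)\to(f\in x\leftrightarrow f\in y))\big).$$
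Then $\mathit{Lt}_k$ defines $<$ on level $k$. With $z$ of level $k$, put
$$
\begin{aligned}
\mathit{Eq}_k(x,y)&=\neg\mathit{Lt}_k(x,y)\wedge\neg\mathit{Lt}_k(y,x),\\
\mathit{Zero}_k(x)&=\neg\exists z\,\mathit{Lt}_k(z,x),\qquad \mathit{Max}_k(x)=\neg\exists z\,\mathit{Lt}_k(x,z),\\
\mathit{Succ}_k(x,y)&=\mathit{Lt}_k(x,y)\wedge\neg\exists z\,(\mathit{Lt}_k(x,z)\wedge\mathit{Lt}_k(z,y)).
\end{aligned}
$$
These formulas have level at most $k$ and $O(k+1)$ symbols.

**The graph.** We define graphs $\mathsf{Write}_k(Y)$, for a player $Y$, and $\mathsf{Prove}(\psi)$ by mutual recursion. Every use of a graph is a fresh copy. A vertex that offers no choice is a Tester vertex with equal successors. Some vertices carry one of the tags $\mathsf{open}^k$, $\mathsf{close}^k$, $\mathsf{bit}^k_0$, $\mathsf{bit}^k_1$.

In $\mathsf{Prove}(\psi)$, each free variable of $\psi$ is bound to a *reference*, which denotes a position of the play. There are three kinds:

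- $\mathit{last}(C)$ is the last position whose vertex lies in the set $C$;
- $\mathit{prev}(C)$ is the second last such position;
- $\mathit{addr}_k(p)$ is the last position tagged $\mathsf{close}^k$ before $\mu(p)$.

The instruction "check $\psi$" is a Builder vertex. There she either continues, or *challenges* by moving to $\mathsf{Prove}(\psi)$. No edge leaves a $\mathsf{Prove}$ graph.

The graph $\mathsf{Write}_0(Y)$ consists of a vertex tagged $\mathsf{open}^0$ followed by one tagged $\mathsf{close}^0$. The graph $\mathsf{Write}_{k+1}(Y)$ is the control graph of the following program. Here $C$ consists of the closing vertices of the two copies of $\mathsf{Write}_k$ in lines 2 and 5.

1. Visit $\mathsf{open}^{k+1}$.
2. Run $\mathsf{Write}_k(\text{Tester})$, and check $\mathit{Zero}_k(\mathit{last}(C))$.
3. Player $Y$ moves to $\mathsf{bit}^{k+1}_0$ or $\mathsf{bit}^{k+1}_1$.
4. Tester moves to line 5 or line 6.
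5. Run $\mathsf{Write}_k(\text{Tester})$, check $\mathit{Succ}_k(\mathit{prev}(C),\mathit{last}(C))$, and go to line 3.
6. Check $\mathit{Max}_k(\mathit{last}(C))$, and leave through the closing vertex, tagged $\mathsf{close}^{k+1}$.

The graph $\mathsf{Prove}(\psi)$ is defined by cases.

- For true and false, it is a final vertex with that tag.
- For a disjunction, Tester chooses a subformula. For a conjunction, Builder does.
- For $\exists x\,\psi'$ with $x$ of level $k$, it is $\mathsf{Write}_k(\text{Tester})$ followed by $\mathsf{Prove}(\psi')$. The variable $x$ is bound to $\mathit{last}(\{c\})$, where $c$ is the closing vertex of this copy. For $\forall x\,\psi'$, use $\mathsf{Write}_k(\text{Builder})$ instead.
- For a literal $e\in x$ or $e\notin x$ with $x$ of level $k+1$, it is a pebble vertex $p$ followed by $\mathsf{Prove}(\mathit{Eq}_k(e,\mathit{addr}_k(p)))$.

In the last case, let $b=1$ for $\in$ and $b=0$ for $\notin$. Pebble $p$ is *well placed* if $\mu(p)$ is tagged $\mathsf{bit}^{k+1}_b$, it precedes the position referenced by $x$, and no position between the two is tagged $\mathsf{open}^{k+1}$. Tester wins if the play ends in a vertex tagged true and all placed pebbles are well placed.

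A play never returns to $C$ after a reference using $C$ has been bound. Hence references keep their meaning for the rest of the play, and so does being well placed.

**Size.** The graph $\mathsf{Write}_{k+1}$ and literals of level $k+1$ use only formulas of level at most $k$. So the recursion terminates, and each level multiplies the size by $O(k+1)$. The graph therefore has elementary size. All cycles stay within $\mathsf{Write}$ programs and pass through no challenge, so no pebble vertex lies on a cycle.

Being well placed is expressed by one of three fixed first-order sentences over words, depending on the kind of reference of $x$. Only the sets of letters interpreting its unary predicates depend on $p$. Each pebble is thus checked by a DFA with a constant number of states. The automaton $\mathcal A$ is their product with a test of the final tag. It has size exponential in the graph, so the whole translation takes elementary time.

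**Correctness.** A *numeral* of level $k$ is a completed pass through a copy of $\mathsf{Write}_k$. We identify it by its closing position. A numeral of level 0 is *well formed* and has value 0. A numeral of level $k+1$ is well formed if lines 2 and 5 produced well-formed numerals with values $0,1,\dots,\mathrm{tower}(k)-1$, in this order. We call these its *addresses*. Bit $e$ of its value is the bit chosen after address $e$.

We prove two statements. Both assume that all pebbles placed so far are well placed.

$(\mathrm Q_k)$ On entering $\mathsf{Write}_k(Y)$, each player $Z$ can ensure one of two outcomes. Either this pass is never completed and $Z$ wins the play, or it is completed with a well-formed numeral and no new pebble. If $Z=Y$, then $Z$ can also prescribe the value.

$(\mathrm P_k)$ Let the play enter $\mathsf{Prove}(\psi)$, where $\psi$ has level at most $k$ and its references denote well-formed numerals of the right levels. If $\psi$ is true of their values, Tester has a winning strategy. Otherwise Builder has one.

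Statement $(\mathrm Q_0)$ is trivial.

We derive $(\mathrm Q_{k+1})$ from $(\mathrm Q_k)$ and $(\mathrm P_k)$. Tester uses $(\mathrm Q_k)$ to write the addresses in order, and then moves to line 6. Every check is true, so he wins any challenge by $(\mathrm P_k)$. Builder uses $(\mathrm Q_k)$ to ensure that each completed address is well formed, and she challenges the first false check. She wins this challenge by $(\mathrm P_k)$. If all checks are true, the addresses start at 0, increase by one, and stop exactly at the maximum. In both strategies, player $Y$ is free to choose the bits.

Finally, we derive $(\mathrm P_k)$ from $(\mathrm Q_j)$ for $j\le k$ and $(\mathrm P_j)$ for $j<k$, by induction on $\psi$. Constants and connectives are immediate. Quantifiers follow from $(\mathrm Q_j)$. At a literal with $x$ of level $j+1\le k$, Tester loses unless he places the pebble well. The well-placed positions correspond exactly to the addresses $f$ at which $x$ has bit $b$, and $\mathit{addr}_j(p)$ then denotes the numeral of $f$. By $(\mathrm P_j)$, Tester wins from there if $f=e$, and Builder wins otherwise. A winning placement therefore exists exactly if the literal is true.

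For a sentence $\psi$, the required game is $\mathsf{Prove}(\psi)$. ∎

### B.8 Proof of Lemma 6

No may-failure state is reachable in $s_G$. Hence $\varphi$ is never required, and it is allowed only where $X$ is empty. By (W2) and (W3), every witness $W$ satisfies:

$(\ast)$ If $\sigma\in W$ is normal and $X(\sigma a)\ne\emptyset$, then $\sigma a\in W$.

We number rounds from 0. *Slot $(r,j)$* is the place directly after the $j$-th input of round $r$. A run can be loud in a slot only if the word has no $\delta$ there.

#### Tester has a winning strategy

Suppose that $W$ is a witness. We first show:

$(\ast\ast)$ No normal $\sigma\in W$ has $X(\sigma)=\{t\}$.

Otherwise $(\ast)$, (W5) and the table of Sect. 3 give $\sigma a\delta a\delta\in W$. The word $\sigma a\delta a\delta\bar a$ is not in $W$, because its erasure $\sigma a\delta a\bar a$ violates (W2). So (W3) and (W4) give $\sigma a\delta a\delta ax\in W$ for some $x\in O\cup\{\delta\}$. By (W1) and (W2), $x$ is allowed after both $\sigma a\delta aa$ and $\sigma aa\delta a$. This is impossible, which proves $(\ast\ast)$.

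Consider a partial play $v_0\cdots v_r$, where $v_{h+1}=v_h\cdot b_h$ and the pebbles among $v_0,\dots,v_{r-1}$ have been placed. Its *code* arises from
$$(a\delta)^{m+1}a\,b_0\ \cdots\ (a\delta)^{m+1}a\,b_{r-1}$$
by erasing the $\delta$ in slot $(\mu(p),p)$ for each placed pebble $p$.

The code has exactly one run. A run must be quiet in every slot that contains $\delta$. It must be loud in slot $(\mu(p),p)$, since otherwise it has no transition at the decision of $p$. The run so determined ends in $\langle v_r,d,J,0,\emptyset\rangle$. Here $J$ is the set of placed pebbles, and $d$ is the state of $\mathcal A$ after the first $r$ letters of the marked play.

We construct a play that follows Tester's strategy and whose codes all lie in $W$. The first code is $\varepsilon$. Given the code $\sigma\in W$, put $\sigma^+=\sigma(a\delta)^{m+1}a$. Quiet states are must-quiescent, so $(\ast)$ and (W5) give $\sigma^+\in W$. We distinguish the kind of $v_r$.

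- *Tester vertex.* The output $b$ chosen by his strategy is required after $\sigma^+$. So $\sigma^+b\in W$.
- *Builder vertex.* By (W4), $\sigma^+x\in W$ for some $x\in\{0,1,\delta\}$. Suppose that $x=\delta$. Let $\sigma'$ be $\sigma^+$ with the $\delta$ of slot $(r,m+1)$ erased. Then $\sigma'\delta\in W$. The set $X(\sigma')$ consists of a decision state, $g_1$ and $g_2$. Observing $\delta$ removes only $g_1$, so $X(\sigma'\delta a)=\{t\}$. This contradicts $(\ast)$ and $(\ast\ast)$. Hence $x\in\{0,1\}$, and we let Builder make this move.
- *Pebble vertex $p$.* Let the strategy choose $\mu(p)$, and let $\sigma'$ be $\sigma^+$ with the $\delta$ of slot $(\mu(p),p)$ erased. Then $\sigma'\in W$. The run that is also loud in this slot makes $0$ required after $\sigma'$. So the next code $\sigma'0$ lies in $W$.

Since the strategy is winning, the play reaches a final vertex and the marked play is accepted. Then $X(\sigma^+)=\{t\}$, contradicting $(\ast\ast)$.

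#### Builder has a winning strategy

Fix such a strategy. We consider only normal words over $\{a,0,1,\delta\}$.

A word $\sigma$ is *free* if every $\sigma'\le\sigma$ satisfies $X(\sigma')=\emptyset$ or $\chi\in X(\sigma')$. By (E1), $\sigma$ is free if $\chi\in X(\sigma)$. Erasures and extensions of free words are free. After a free word, each of $0,1,\delta$ is allowed.

A run is *proper* if it visits only slot and decision states. It then determines a path $v_0\cdots v_r$, where $r$ is its current round. It is *faithful* if there is a placement $\mu$ of the pebbles among $v_0,\dots,v_{r-1}$ such that

- the path and $\mu$ form a partial play that follows Builder's strategy, and
- the run is loud exactly in the slots $(\mu(p),p)$.

A word is *faithful* if it has a faithful run, except that we exclude words ending in $\delta$ when this run ends in the decision state of a Builder vertex. The empty word is faithful. Erasures of faithful words are faithful, by the same run with some loops omitted.

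We need the following observation. Let $\sigma$ have a proper run, and let $\chi\notin X(\sigma)$.

- If the run ends in a slot state with components $v$ and $j$, then all states of $X(\sigma)$ are slot states with these components.
- If it ends in a decision state of $v$, then $X(\sigma)$ contains only decision states of $v$ and, if $v$ is a Builder vertex, possibly $g_1$ and $g_2$.

This follows by induction on $\sigma$. The actions determine $v$ and $j$, and $\chi$ remains in $X$ once it is present. State $t$ is entered only by an input at a decision or at the end of a final round, and no run stays proper on such an input.

Let $W$ consist of the words such that

- every prefix is faithful or free, and
- every prefix $\sigma x$ with $x\ne a$ and $\sigma$ not free has $X(\sigma x)\ne\emptyset$.

Then $\varepsilon\in W$, and (W2) holds. Property (W1) follows from the closure properties above and (E1).

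It remains to verify (W3)–(W5) at each $\sigma\in W$. If $\sigma$ is free, all its normal extensions over our alphabet lie in $W$, and we are done. Otherwise $\sigma$ is faithful and $\chi\notin X(\sigma)$, so the observation applies. Fix a faithful run on $\sigma$, with current vertex $v_r$. Note that a normal word $\sigma x$ lies in $W$ if it is faithful or $\chi\in X(\sigma x)$. Also, $\sigma a\in W$ if $\sigma a$ is free.

*The run ends in a slot state.* All placed pebbles lie in earlier rounds, so this state is quiet. Hence $\sigma\star\delta$ is faithful, which gives (W4) and meets the requirement $\delta$. The only other possible requirement is the output $0$ of a loud state, and then $\chi\in X(\sigma0)$.

For (W3), the word $\sigma a$ is faithful unless the run is in the last slot of a final vertex. In that case it has completed a play that follows Builder's strategy. So $\mathcal A$ rejects the marked play, and $\chi\in X(\sigma a)$.

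*The run ends in a decision state.* For (W3), we show that $\sigma a$ is free. Let $\sigma'\le\sigma$. If $\chi\in X(\sigma')$, then $\chi\in X(\sigma'a)$. Otherwise, by the observation, only $g_1$ and $g_2$ can contribute to $X(\sigma'a)$. They can be present only if $v_r$ is a Builder vertex. Then $\sigma'$ ends in $a$, so both are present or neither is. Hence $X(\sigma'a)$ is empty or contains $\chi$.

For (W4) and (W5), we distinguish the kind of $v_r$.

- *Tester vertex.* Both $\sigma0$ and $\sigma1$ are faithful. No state of $X(\sigma)$ is must-quiescent.
- *Builder vertex.* The word $\sigma b$ is faithful for the move $b$ of her strategy. No state of $X(\sigma)$ is must-quiescent. The only possible requirement is the output $0$ of $g_1$, and then $\chi\in X(\sigma0)$.
- *Pebble vertex $p$.* Since $p$ lies on no cycle, it has not been visited before. So the faithful run has $p\notin J$ and ends in a must-quiescent state. Hence $\sigma\star\delta$ is faithful.

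  Suppose that $0$ is required as well. Then some run on $\sigma$ ends in a decision state with $p\in J$. Consequently $\sigma$ does not end in $\delta$, and some slot $(h,p)$ with $h\le r$ contains no $\delta$. Make the faithful run loud in this slot too. This changes only the components $d$, $J$ and $M$, and it changes $J$ only by adding $p$. All earlier decisions are therefore unaffected, and we still have a run on $\sigma$. This run can continue with output $0$. The extended run is faithful for the play in which Tester chooses $\mu(p)=h$. Hence $\sigma0\in W$.

Thus $W$ is a witness. ∎

### B.9 Proof of Theorem 3

Membership in TOWER is Theorem 1. For hardness, take the game $G$ that Lemma 5 assigns to an instance. The specification $s_G$ is computable in time exponential in the size of $G$, and it has the stated form. By Lemma 6 and Theorem 1, it is implementable iff the instance is negative. Since TOWER is closed under complement, implementability is TOWER-hard. All optional transitions of $s_G$ are outputs, so the last claim follows from Corollary 1. ∎

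### B.10 Proof of Corollary 2

1. An elementary bound would make the enumeration in B.5 elementary. This contradicts Theorem 3.

2. We show that the sound completions of $s$ are exactly the implementations conforming to $s$. The claim then follows from part 1.

   A sound completion conforms to itself, and hence to $s$. Conversely, let $i$ conform to $s$, and let $i'$ conform to $i$. We show by induction that every trace $\sigma y$ of $i'$ is a trace of $i$. For $y\notin I$, this follows from (C1). For $y\in I$, the set $i'\ \mathbf{after}\ \sigma$ contains a state other than $\Phi$, so it offers an observation in $O\cup\{\delta\}$. By (C1), $i\ \mathbf{after}\ \sigma$ offers the same observation. It therefore contains a state other than $\Phi$, which can take input $y$. Conditions (C1) and (C2) for $i'$ and $s$ now follow by transitivity of inclusion.

3. No implementation conforms to $s_\bot$. So the inclusion holds for $s'=s_\bot$ iff $s$ is not implementable, and Theorem 3 applies. ∎
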